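# Anchored Teacher Guided Training: Optimal Use of Teacher Calls in Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a large teacher is often the main cost of distillation. Zaheer et al. showed that a teacher with a $d$-dimensional latent space and reconstruction error $\epsilon$ yields a generalization gap of order $n^{-1/d}+\epsilon$ after $n$ evaluations. In this paper, we give an unbiased training objective whose gap, under the same assumptions and with the same number of teacher calls, is $(n^{-1/d}+\epsilon)^2$ for $d\ge3$. It needs additional unlabeled or generated instances, but no realizability and no curvature of the loss. In particular, the earlier guarantee for a sample of size $N$ is attained with $\sqrt N$ teacher calls instead of $N$. We prove matching lower bounds in every dimension, including a necessary logarithm for $d=2$. We further determine the optimal gap, up to constants in the gap and the budget, for *each individual* instance distribution with doubling support. For every such distribution, adaptive and gradient based exploration improve on our non-adaptive method by at most constant factors.

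## 1 Introduction

Distillation trains a compact student on labels supplied by a large teacher. If the teacher includes a generative model, its latent space also describes where the data lie. Teacher guided training (TGT), proposed by Zaheer et al. [1], exploits this description. Their main result [1, Thm. 3.1] bounds the risk of every Lipschitz student by its distillation loss on $n$ instances, a term for the teacher's label error, and

$$
O\Big(n^{-1/d}+\epsilon+\sqrt{\log(1/\delta)/n}\Big). \tag{1}
$$

For generated instances, a Wasserstein distance takes the place of $\epsilon$ [1, Thm. 3.2].

A finer analysis of the same objective cannot improve the term $n^{-1/d}$ (Remark 3.4). However, that objective uses each teacher label at a single point, although a Lipschitz teacher's label is informative in a whole neighborhood. We share the label of an *anchor* across a cell of the latent space, and remove the resulting bias with one random *probe* per cell.

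We make three contributions.

1. We multiply the bound (1) by a factor $O(n^{-1/d}+\epsilon)$, with no extra teacher calls and no density assumption (Theorem 3.2).
2. We show that the new rate is minimax optimal, jointly in $n$ and $\epsilon$, for every $d$ (Theorem 3.5).
3. We characterize the optimal gap for each distribution with doubling support. Anchors and probes chosen in advance match, up to constants, every adaptive strategy with access to teacher gradients (Theorem 3.6).

## 2 Related Work

**Using a teacher or a generator.** The closest work is [1]. Menon et al. [2] explain the benefit of soft labels through variance reduction, and our treatment of the teacher's label error follows [1, 2]. Odunlami et al. [3] transfer rates from synthetic to real data under absolute continuity assumptions, which we do not make.

**Using curvature of the loss.** Squared Rademacher complexities arise for smooth losses when the best risk in the class is near zero [4]. A compact student need not satisfy this condition. Our bounds hold uniformly over students of arbitrary risk, even for linear losses.

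**Using control variates.** Subtracting an approximation and sampling the residual is a classical device. Bakhvalov [5] obtained the rate $n^{-1/2-1/d}$ for one Lipschitz integral, and introduced the lower bound technique of bumps with random signs that we use. Dereich et al. [6] give upper and lower bounds for one integral against a general measure in terms of quantization errors. These match for regularly varying quantization errors of a common order. Leluc et al. [7] use nearest neighbors as control variates, and Plassier et al. [8] prove uniform bounds for least squares control variates. Axiotis et al. [9] query cluster centers and then sample with weights involving the distance to the center, in order to estimate the loss of one model. Our estimator is built from these ideas. Our contribution is its sharp analysis over all students at once, and its optimality.

**Using function values in weak norms.** Heinrich [10] determined the randomized complexity of approximating Sobolev functions in norms of negative smoothness, in some cases up to logarithms. Our problem is of this kind when the decoder is the identity and the data are uniform on a cube, and the exponents in that case should be credited to him. We treat arbitrary distributions, reconstruction error and general student classes, and our worst-case lower bound applies to excess risk. We know of no earlier counterpart of Theorem 3.6. Its proof adapts the radii of Mettu and Plaxton [11] and adds a new argument for allocating calls among regions.

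## 3 Anchored Teacher Guided Training

Section 3.1 gives the setup and Section 3.2 the method. Sections 3.3 and 3.4 state the results, which are proved in Appendix B.

### 3.1 Problem setup

Let $\mathcal D$ be a distribution on $\mathbb R^D\times[K]$ and let $\mathcal F$ be a class of students. The teacher has an encoder $\mathsf{Enc}$, a decoder $\mathsf{Dec}$, and a labeler $h$ that outputs probability vectors. Write $\Phi$ for the set of 1-Lipschitz functions with values in $[-1,1]$.

**Assumption 3.1.**

- The distillation loss is $\ell_{\rm d}(f(x),q)=\sum_y q_y\,\ell(f(x),y)$.
- For all $f\in\mathcal F$ and $y\in[K]$, the function $\ell(f(\cdot),y)/L$ belongs to $\Phi$.
- Each $h_y$ is $L_y$-Lipschitz. We put $L_h=\sum_yL_y$, which can be taken at most $K$ times the Lipschitz constant of $h$.
- Latent codes lie in $[0,1]^d$, and $\mathsf{Dec}$ is 1-Lipschitz.

These are the assumptions of [1] after rescaling. Boundedness of the codes is implicit in their $n^{-1/d}$ estimate.

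Call a distribution $\mu$ on $\mathbb R^D$ *$\epsilon$-reconstructed* if some measurable code $z(x)\in[0,1]^d$ satisfies $\|x-\mathsf{Dec}(z(x))\|\le\epsilon$ for $\mu$-almost every $x$. For real data we take $z=\mathsf{Enc}$. A distribution of decoder outputs is $0$-reconstructed. Define

$$
R_f(\mathcal D)=\mathbb E\,\ell(f(X),Y),\qquad R^h_f(\mu)=\int\ell_{\rm d}(f(x),h(x))\,d\mu(x),
$$

$$
\mathfrak R_n(\mu)=\max_y\frac1n\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\sigma_i\,\ell(f(X_i),y)\Big|,
$$

where the $X_i\sim\mu$ and the uniform signs $\sigma_i$ are independent. We also put

$$
\rho_1(n)=n^{-1/2},\qquad \rho_2(n)=\sqrt{\log(en)/n},\qquad \rho_d(n)=n^{-1/d}\quad(d\ge3).
$$

The learner knows $\mu$, which may be an unlabeled sample or the generator's distribution. It pays for each call to $h$. The *gap* of a training objective $\widehat R$ is

$$
G=\sup_{f\in\mathcal F}\big|\widehat R(f)-R_f^h(\mu)\big|.
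$$

A minimizer of $\widehat R$ has excess distillation risk at most $2G$.

### 3.2 Proposed approach

A *design* with $m$ cells is a decomposition $\mu=\sum_{j=1}^m\mu_j$ into nonnegative measures, together with anchors $c_j\in\mathbb R^D$. Cells may overlap. The *weight* of cell $j$ is

$$
a_j=\int\|x-c_j\|\,d\mu_j(x).
$$

Draw independent probes $X_j$ with laws $\|x-c_j\|\,\mu_j(dx)/a_j$. Call the teacher at the anchors and probes, and minimize

$$
\widehat R(f)=\sum_{j=1}^m\left[\int\ell_{\rm d}(f(x),h(c_j))\,d\mu_j(x)+a_j\,\frac{\ell_{\rm d}(f(X_j),h(X_j))-\ell_{\rm d}(f(X_j),h(c_j))}{\|X_j-c_j\|}\right]. \tag{2}
$$

The probe and the second term are omitted when $a_j=0$. This objective is an unbiased estimate of $R_f^h(\mu)$. It uses at most $2m$ teacher calls, all chosen before any label is seen.

### 3.3 Value of anchoring in the latent space

**Theorem 3.2.** *Suppose Assumption 3.1 holds, $\mu$ is $\epsilon$-reconstructed, and $n\ge4$. There is an explicit design using at most $n$ teacher calls such that, with probability at least $1-\delta$,*

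$$
G\le C_dL_h\big(n^{-1/d}+\epsilon\big)\Big(\mathfrak R_n(\mu)+L\sqrt{\tfrac{\log(1/\delta)}n}\Big)\le C_d'LL_h\,\Delta_n(\epsilon),
$$

*where*

$$
\Delta_n(\epsilon)=\big(n^{-1/d}+\epsilon\big)\Big(\rho_d(n)+\epsilon+\sqrt{\tfrac{\log(1/\delta)}n}\Big).
$$

*The same bounds hold for $\mathbb EG$ with the terms in $\delta$ removed. The bound by $\Delta_n(\epsilon)$ remains valid under the weaker condition $\int\|x-\mathsf{Dec}(z(x))\|^2d\mu\le\epsilon^2$.*

We next state the counterparts of the two theorems of [1]. Let $\eta=\mathbb E\|\mathcal D_{Y|X}-h(X)\|_1$. This is at most the quantity $\sqrt K\,\mathbb E\|\mathcal D_{Y|X}-h(X)\|_2$ that appears there. Let $\mathcal W$ be the Wasserstein-1 distance.

**Corollary 3.3.** *Under Assumption 3.1, each of the following holds with probability at least $1-2\delta$, simultaneously for all $f\in\mathcal F$.*

*(a) If $\mu$ is the empirical measure of $N$ independent draws from an $\epsilon$-reconstructed $\mathcal D_X$, then*

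$$
|R_f(\mathcal D)-\widehat R(f)|\le C_dLL_h\Delta_n(\epsilon)+C_dL(1+L_h)\Big(\rho_d(N)+\epsilon+\sqrt{\tfrac{\log(1/\delta)}N}\Big)+L\eta .
$$

*(b) If $\mu$ is a distribution of decoder outputs, then*

$$
|R_f(\mathcal D)-\widehat R(f)|\le C_dLL_h\Delta_n(0)+L(1+L_h)\,\mathcal W(\mathcal D_X,\mu)+L\eta .
$$

Fix $\delta$, and let $d\ge3$ and $\epsilon\le1$. Part (a) recovers the guarantee of [1, Thm. 3.1] for $N$ instances with $n=\lceil\sqrt N\rceil$ teacher calls. Part (b) replaces $n^{-1/d}$ in [1, Thm. 3.2] by $n^{-2/d}$. Exact integration is not needed for this. By the argument for (a), a pool of $n^2$ generated instances gives the same order.

**Remark 3.4.** The saving is in teacher calls, and the extra student evaluations are unavoidable. Take $\mu$ uniform on $[0,1]^d$, $\mathcal F=\Phi$, and a constant teacher for which the loss is $-f(x)$. An objective that sees the student only on an $n$-point set $P$ cannot distinguish $f=0$ from $f=\min\{1,\operatorname{dist}(\cdot,P)\}$. By a volume estimate, their risks differ by at least $c_dn^{-1/d}$.

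Our lower bounds concern the following *reference problem*. The labels are $y=\pm1$, the student class is $\Phi$, and $\ell(f(x),y)=-yf(x)$. The teacher is $h_{\pm1}=(1\pm g)/2$ for an unknown $g\in\Phi$. Thus $L=L_h=1$ and

$$
R_f^h(\mu)=-\int fg\,d\mu .
$$

An *$n$-call strategy* knows $\mu$ and the generator, may randomize, and adaptively calls the teacher at any $n$ points of $\mathbb R^D$. A call at $x$ returns the germ of $g$ at $x$, which includes its value and all derivatives that exist. Computation is unrestricted. This model covers both exploration rules of [1], when each gradient step counts as a call.

**Theorem 3.5.** *Let $d,n\ge1$, $\epsilon\in[0,1]$ and $D\ge d+C_d\log(en)$. If $\epsilon=0$, then $D\ge d$ suffices. There are a generator and an $\epsilon$-reconstructed $\mu$ such that every $n$-call strategy that outputs a student $\hat f$ satisfies*

$$
\sup_{g\in\Phi}\mathbb E\Big[R^h_{\hat f}(\mu)-\min_{f\in\Phi}R_f^h(\mu)\Big]\ge c_d\big(n^{-1/d}+\epsilon\big)\big(\rho_d(n)+\epsilon\big).
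$$

*Moreover, suppose the learner has only a generated distribution $\mu$ and the teacher, with $\mathcal W(\mathcal D_X,\mu)\le w\le\frac12$ and $\eta\le\eta_0\le1$. In the worst case over generators and $\mu$, the minimax excess risk under $\mathcal D$ is $\Theta_d\big(n^{-1/d}\rho_d(n)+w+\eta_0\big)$.*

For $\epsilon=0$, the optimal rates are therefore $n^{-3/2}$ for $d=1$, $\sqrt{\log n}/n$ for $d=2$, and $n^{-2/d}$ for $d\ge3$.

### 3.4 Limits of gradient based exploration

Theorem 3.5 concerns the hardest distribution. It leaves open whether adaptive exploration helps on clustered or long-tailed data, or on data whose dimension varies with location and scale. We now answer this for each distribution separately.

Let $\mathcal E_n(\mu)=\inf\sup_{g\in\Phi}\mathbb EG$ in the reference problem, where the infimum is over $n$-call strategies that output an arbitrary objective $\widehat R$. For a signed measure $\xi$, put $\|\xi\|_*=\sup_{\varphi\in\Phi}\int\varphi\,d\xi$. To each design we attach the quantities

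$$
Q=\sum_j\int\|x-c_j\|^2d\mu_j,\qquad V=\mathbb E\Big\|\sum_j\sigma_ja_j\delta_{c_j}\Big\|_* .
$$

Let $\Gamma_m(\mu)$ be the infimum of $Q+V$ over designs with at most $m$ cells. It depends only on the geometry of $\mu$.

A set is *$\kappa$-doubling* if, for every $t>0$, no closed ball of radius $t$ contains more than $\kappa$ of its points with pairwise distances above $t/2$. Every subset of $\mathbb R^D$ is $5^D$-doubling. For the range of a bi-Lipschitz decoder, $\kappa$ depends only on $d$ and the distortion.

**Theorem 3.6.** *For each $\kappa$ there is an integer $A$ with the following property. For every probability measure $\mu$ whose support is $\kappa$-doubling and has diameter at most one, and for every $n\ge1$,*

$$
\mathcal E_{2n}(\mu)\le2\,\Gamma_n(\mu),\qquad \Gamma_{An}(\mu)\le A\,\mathcal E_n(\mu).
$$

*The first inequality holds even if strategies are restricted to objectives of the form (2).*

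Only the support is assumed to be doubling. The masses may be arbitrarily irregular. The characterization also holds for the logistic loss, with gaps halved, because $\log(1+e^{-yf})=\log(2\cosh(f/2))-yf/2$ and the first term does not involve the teacher.

Zaheer et al. observed little difference between random and gradient based exploration in their experiments. Theorem 3.6 is consistent with that observation. It is a minimax statement over Lipschitz teachers, and does not exclude gains for teachers with more structure.

## 4 Conclusion and Future Directions

Sharing labels within latent cells and correcting them with random probes squares the TGT bound for $d\ge3$, at the same number of teacher calls. The resulting rate is optimal, and a suitable design is optimal up to constants for each distribution with doubling support. Our results are theoretical, and we have not tested the method experimentally. The design in Theorem 3.2 is explicit, while efficient computation of the design in Theorem 3.6 remains open. A similar characterization for smoother teachers would also be of interest.

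## A Background and notation

Balls $B(x,t)$ and supports are closed. We use $\Phi$ and $\|\cdot\|_*$ on both the instance space and the latent space. A 1-Lipschitz map does not increase $\|\cdot\|_*$, and $\|\delta_x-\delta_{x'}\|_*\le\|x-x'\|$.

The following standard facts hold for any seminorm.

**Symmetrization.** For independent $Z_j$, we have $\mathbb E\|\sum_j(Z_j-\mathbb EZ_j)\|\le2\,\mathbb E\|\sum_j\sigma_jZ_j\|$.

**Contraction.** Multiplying independent symmetric summands by constants in $[-1,1]$ does not increase the expected norm of their sum. In particular, deleting summands does not increase it.

**Convex order.** For real random variables, write $Z\preceq Z'$ if $\mathbb E\psi(Z)\le\mathbb E\psi(Z')$ for all convex $\psi$. This order is preserved by independent sums. If $Z_c\preceq Z_c'$ for two families of independent variables, then replacing one variable at a time gives $\mathbb E\|\sum_cZ_cv_c\|\le\mathbb E\|\sum_cZ_c'v_c\|$ for any vectors $v_c$. For symmetric $Z$ and $|\theta|\le1$, we have $\theta Z\preceq Z$.

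Let $Y_k$ denote the mean of $k$ independent signs. Then

$$
Y_{k'}\preceq Y_k\qquad\text{for }k'\ge k, \tag{3}
$$

because $Y_{k'}$ is the average of the means over all subsets of size $k$.

**Bump families.** A *bump family* is a finite list of nonnegative functions in $\Phi$ with pairwise disjoint supports. Zero functions are allowed. Every signed sum of its members belongs to $\Phi$. Indeed, a segment joining two different supports contains a point where all members vanish.

## B Deferred proofs from Section 3

### B.1 Proof of Theorem 3.2 and Corollary 3.3

We start with a bound for an arbitrary design.

**Lemma B.1.** *The objective (2) satisfies*

$$
\mathbb EG\le2\sum_yL_y\,\mathbb E\sup_f\Big|\sum_j\sigma_ja_j\,\ell(f(X_j),y)\Big|\le2LL_h(Q+V).
$$

*With probability at least $1-\delta$, we have $G\le\mathbb EG+LL_h\big(2\log(1/\delta)\sum_ja_j^2\big)^{1/2}$.*

*Proof.* Let $U_{jy}=(h_y(X_j)-h_y(c_j))/\|X_j-c_j\|$, so that $|U_{jy}|\le L_y$. By unbiasedness,

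$$
\widehat R(f)-R_f^h(\mu)=\sum_y\sum_ja_j\Big(U_{jy}\,\ell(f(X_j),y)-\mathbb E\big[U_{jy}\,\ell(f(X_j),y)\big]\Big).
$$

For each $y$, symmetrize and then remove $U_{jy}$ by contraction, conditionally on the probes. This proves the first inequality. For the second, replace $\delta_{X_j}$ by $\delta_{c_j}$ and use $\sum_ja_j\mathbb E\|X_j-c_j\|=Q$. Changing $X_j$ changes $G$ by at most $2LL_ha_j$, so McDiarmid's inequality gives the last claim. ∎

*Proof of Theorem 3.2.* **The design.** Put $m=\lfloor n/2\rfloor$ and $k=\lfloor(m/2)^{1/d}\rfloor$. Divide the latent cube into $k^d$ equal cubes, and partition $\mu$ according to the cube containing $z(x)$. Split a part of mass $p>0$ into $\lceil pm/2\rceil$ equal submeasures. Anchor each at the decoded center of its cube.

There are at most $m/2+k^d\le m$ cells, each of mass at most $2/m$. Almost every point is within

$$
r=\frac{\sqrt d}{2k}+\epsilon\le C_dn^{-1/d}+\epsilon
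$$

of its anchor. Hence $a_j\le2r/m$, and

$$
Q\le r^2,\qquad \sum_ja_j\le r,\qquad\sum_ja_j^2\le 2r^2/m. \tag{4}
$$

**Comparison with an i.i.d. sample.** Fix $y$ and write $|\xi|_y=\sup_f|\int\ell(f(\cdot),y)\,d\xi|$. Put $\theta_j=ma_j/(4r)\le1/2$. Take independent Poisson variables $N_j$ with means $2\theta_j$, copies $X_{ji}$ of $X_j$, and signs $\sigma_{ji}$. Define

$$
\Xi=\sum_j\sum_{i\le N_j}\sigma_{ji}\delta_{X_{ji}}.
$$

Given $(\sigma_{j1},X_{j1})_j$, the mean of $\Xi$ is $\sum_j(1-e^{-2\theta_j})\sigma_{j1}\delta_{X_{j1}}$. We have $1-e^{-2\theta}\ge\theta$ on $[0,1/2]$. Jensen's inequality and contraction therefore give

$$
\mathbb E\Big|\sum_j\sigma_ja_j\delta_{X_j}\Big|_y\le\frac{4r}m\,\mathbb E|\Xi|_y .
$$

The points of $\Xi$ form a Poisson process with intensity

$$
\frac m{2r}\sum_j\|x-c_j\|\,\mu_j(dx)\le n\,\mu(dx).
$$

Add an independent signed Poisson process to raise the intensity to $n\mu$. This does not decrease the expected seminorm. The result consists of $N'\sim\mathrm{Poisson}(n)$ i.i.d. signed points from $\mu$. Cutting them into blocks of size at most $n$ gives

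$$
\mathbb E|\Xi|_y\le\mathbb E\lceil N'/n\rceil\cdot n\,\mathfrak R_n(\mu)\le2n\,\mathfrak R_n(\mu).
$$

Since $n\le3m$, Lemma B.1 gives $\mathbb EG\le48L_hr\,\mathfrak R_n(\mu)$. Its concentration statement and (4) complete the first bound.

**The explicit rate.** Replace each $X_i$ in the definition of $\mathfrak R_n$ by $\mathsf{Dec}(z(X_i))$, and apply Lemma C.1 to the codes. This yields

$$
\frac{\mathfrak R_n(\mu)}L\le\frac1n\,\mathbb E\Big\|\sum_{i\le n}\sigma_i\delta_{X_i}\Big\|_*\le\epsilon+C_d\rho_d(n), \tag{5}
$$

which proves the second bound.

**Mean square reconstruction.** Under the weaker condition, (4) still holds by the Minkowski and Cauchy–Schwarz inequalities. The anchors are decoder outputs, so Lemma C.1 applied to their codes gives $V\le C_dr\rho_d(m/2)$. Now use the bound by $Q+V$ in Lemma B.1, together with $n^{-1/d}\le\rho_d(n)$. ∎

*Proof of Corollary 3.3.* Since $|\ell|\le L$, we have $|R_f(\mathcal D)-R_f^h(\mathcal D_X)|\le L\eta$. The function $x\mapsto\ell_{\rm d}(f(x),h(x))$ is bounded by $L$ and is $L(1+L_h)$-Lipschitz. Thus

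$$
|R_f^h(\mathcal D_X)-R_f^h(\mu)|\le L(1+L_h)\,\|\mathcal D_X-\mu\|_* .
$$

In (b), the last norm is at most $\mathcal W(\mathcal D_X,\mu)$. In (a), symmetrization, (5) and McDiarmid's inequality bound it by $2\epsilon+C_d\rho_d(N)+\sqrt{2\log(1/\delta)/N}$, with probability at least $1-\delta$. In both cases, apply Theorem 3.2 conditionally on $\mu$. ∎

### B.2 Proof of Theorem 3.5

**Construction.** Let $\Lambda$ be a large constant depending on $d$. Put $k=\lceil(\Lambda n)^{1/d}\rceil$ and $M=k^d$, so that $\Lambda n\le M\le2^d\Lambda n$. Let $z_1,\dots,z_M$ be the centers of the cubes of side $1/k$ in $[0,1]^d$.

By the standard packing bound for the sphere, there are unit vectors $v_1,\dots,v_M\in\mathbb R^{D-d}$ with pairwise distances at least one. They are not needed if $\epsilon=0$. Let $\mu$ be uniform on the points $x_i=(z_i,\epsilon v_i)$, and set $\mathsf{Dec}(z)=(z,0)$ and $\mathsf{Enc}(x_i)=z_i$.

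With $s=\max\{1/k,\epsilon\}/3$, the functions $b_i=(s-\|\cdot-x_i\|)_+$ form a bump family. Take $g=\sum_i\sigma_ib_i$ with random signs, and put $\xi=\sum_i\sigma_i\delta_{x_i}$. Then $R_f^h(\mu)=-(s/M)\int f\,d\xi$.

Whenever a call lands in the support of $b_i$, reveal $\sigma_i$ to the strategy. This determines the answer to the call. Let $S$ be the set of revealed indices, so $|S|\le n$, and put $\xi_S=\sum_{i\in S}\sigma_i\delta_{x_i}$. Given the strategy's randomness and the revealed signs, the other signs are independent and uniform. The expected excess risk is therefore at least

$$
\frac sM\big(\mathbb E\|\xi\|_*-\mathbb E\|\xi_S\|_*\big). \tag{6}
$$

**The revealed part.** For a fixed function $\psi$ with $|\psi|\le1$, the sum $\sum_{i\in S}\sigma_i\psi(z_i)$ is the final value of an $n$-step martingale with increments bounded by one. Its second moment is at most $n$. Moving each $x_i$ to $(z_i,0)$ and applying Lemma C.1 gives

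$$
\mathbb E\|\xi_S\|_*\le C_d\,n\,(\rho_d(n)+\epsilon).
$$

**The whole sum.** Testing with $g$ gives $\|\xi\|_*\ge Ms$. Testing with constants gives $\mathbb E\|\xi\|_*\ge\mathbb E|\sum_i\sigma_i|\ge\sqrt{M/3}$. For $d=2$, projection onto the latent coordinates and Lemma C.2 give $\mathbb E\|\xi\|_*\ge c\sqrt{M\log M}$. Since $\sqrt M\rho_d(M)$ is nondecreasing, in every dimension

$$
\mathbb E\|\xi\|_*\ge c_dM(\rho_d(M)+\epsilon)\ge c_d\sqrt\Lambda\,n\,(\rho_d(n)+\epsilon).
$$

These constants do not depend on $\Lambda$. Choose $\Lambda$ with $c_d\sqrt\Lambda\ge C_d+1$. Then (6) is at least $(sn/M)(\rho_d(n)+\epsilon)$, which proves the first claim.

**The remaining terms.** The upper bound in the second claim follows from the proof of Corollary 3.3(b), taken in expectation. For the lower bound it suffices to obtain each of the three terms separately. The first comes from the construction above with $\epsilon=0$, $\mathcal D_X=\mu$ and labels drawn from the teacher.

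For the second, let $\mu=\delta_{x_0}$ for a decoder output $x_0$, and fix a unit vector $v$. Let $g(x)$ be $\langle x-x_0,v\rangle$ clipped to $[-1,1]$. Take $\mathcal D_X=\delta_{x_0\pm wv}$ with an unknown uniform sign, and draw labels from the teacher. In each case the optimal risk is $-w$. The average risk of any $f\in\Phi$ is

$$
-\frac w2\big(f(x_0+wv)-f(x_0-wv)\big)\ge-w^2 .
$$

So the average excess risk is at least $w/2$.

For the third, take $g=0$, $\mathcal D_X=\mu$ and $\mathbb E[Y|X]\equiv\pm\eta_0$ with an unknown uniform sign. Every student has average risk $0$, while the optimal risk is $-\eta_0$. ∎

### B.3 Proof of Theorem 3.6

The first inequality follows from Lemma B.1. We prove the second. Write $\mathcal E=\mathcal E_n(\mu)$, and let $\lesssim$ hide constants depending only on $\kappa$. We assume until Step 6 that $\mu$ has finite support.

**Step 1: a coarse set of anchors.** Apply Lemma C.5 to $\mu$, with cap identically one, $p=2$ and $k=2n$. Call the resulting scale function $u$. Let $\mathcal C_0$ be the resulting anchor set together with one point of $\operatorname{supp}\mu$. Since the diameter is at most one, part (a) of that lemma gives

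$$
|\mathcal C_0|\lesssim n,\qquad \operatorname{dist}(x,\mathcal C_0)\le4u(x)\quad\text{for }x\in\operatorname{supp}\mu .
$$

If $u\equiv0$, every support point is an anchor and we are done. So assume $u>0$.

Apply Lemma C.3 to the $2n$ bumps, obtaining a set $S$. Test the measure $\sum_{i\notin S}\sigma_ib_i\,\mu$ against the function $\sum_{i\notin S}\sigma_ib_i\in\Phi$. This gives $\mathcal E\ge\sum_{i\notin S}\int b_i^2\,d\mu$. At least $n$ bumps remain, so Lemma C.5(b) yields

$$
\int u^2d\mu\lesssim\mathcal E. \tag{7}
$$

**Step 2: separated regions.** Apply Lemma C.4 to $\operatorname{supp}\mu$ and $u$. The number of colors is bounded in terms of $\kappa$, and $Q+V$ is subadditive when designs are combined. It therefore suffices to construct a design for the restriction of $\mu$ to the pieces of one color. Fix that color.

Assign each piece, with center $w$, to a point $c\in\mathcal C_0$ nearest to $w$. Let $U_c$ be the union of the pieces assigned to $c$, and let $\widetilde U_c$ be the union of their balls $B(w,u(w)/4)$. We ignore those $c$ for which $U_c$ is empty. The sets $\widetilde U_c$ are pairwise disjoint. Since $u$ is 1-Lipschitz,

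$$
\|x-c\|\le6u(x)\ \text{ for }x\in\widetilde U_c,\qquad B(x,u(x)/16)\subset\widetilde U_c\ \text{ for }x\in U_c. \tag{8}
$$

For the first claim, use $\|x-c\|\le\frac{17}4u(w)$ and $u(x)\ge\frac34u(w)$. For the second, use $\frac1{16}+\frac{17}{256}<\frac14$.

For each $c$ and each $k\ge1$, apply Lemma C.5 to $\mu|_{U_c}$ with cap $u$ and $p=1$. It gives a scale function $r_{c,k}$, anchors $\mathcal C_{c,k}$ and $k$ bumps. Put

$$
q_c(k)=\int_{U_c}r_{c,k}\,d\mu .
$$

Each of these bumps $b$ is supported in $\widetilde U_c$, is at most $u$, and satisfies $\int b\,d\mu\ge q_c(k)/(A_0k)$.

**Step 3: testing an allocation.** Let $(k_c)$ be any vector of positive integers, which we call levels. The corresponding bumps from all regions form a single bump family. Let $S$ be the set given by Lemma C.3. Call $c$ *heavy* if at least half of its bumps lie in $S$, and *light* otherwise. Then

$$
\sum_{c\text{ heavy}}k_c\le2n. \tag{9}
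$$

For each bump $b\notin S$ of region $c$, replace the measure $b\mu$ by $(\int b\,d\mu)\,\delta_c$. By (8) and disjointness of supports, the total change in norm is at most $6\int u^2d\mu$. By (7),

$$
\mathbb E\Big\|\sum_cZ_c\delta_c\Big\|_*\lesssim\mathcal E,\qquad\text{where } Z_c=\sum_{b\text{ in region }c,\ b\notin S}\sigma_b\int b\,d\mu .
$$

For light $c$, the sum $Z_c$ has $k'$ terms, with $k_c/2<k'\le k_c$. Hence, by (3),

$$
Z_c\succeq\frac{q_c(k_c)}{A_0k_c}\,k'\,Y_{k'}\succeq\frac{q_c(k_c)}{2A_0}\,Y_{k_c}.
$$

Let $Y^c_k$ denote copies of $Y_k$ that are independent across regions. Deleting the heavy regions, we obtain

$$
\mathbb E\Big\|\sum_{c\text{ light}}q_c(k_c)\,Y^c_{k_c}\,\delta_c\Big\|_*\lesssim\mathcal E. \tag{10}
$$

**Step 4: one allocation for all regions.** Inequality (10) gives no control of heavy regions. We deal with them by averaging over a sequence of allocations.

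Fix a choice of $S$ for each vector of levels. Start with every level equal to one. At each step, double the levels of heavy regions and halve the levels of light regions, except that a light region at level one stays there. All levels remain powers of two. By (9), the sum $M_t$ of the levels at time $t$ satisfies

$$
M_{t+1}\le4n+M_t/2+|\mathcal C_0|.
$$

Thus $M_t\le M:=8n+2|\mathcal C_0|$ for all $t$. The process is deterministic and visits finitely many states, so it enters a cycle.

Over one period, each level is doubled as often as it is halved. Each region is therefore light for at least half of the period. Let $k_c^*$ be a median of its levels over its light times, chosen among those levels. Then each of the following holds for at least a quarter of the period:

- the level of $c$ is at least $k_c^*$;
- $c$ is light and its level is at most $k_c^*$.

Averaging the bound $M_t\le M$ and using the first property gives $\sum_ck_c^*\le4M\lesssim n$.

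Put $q_c^*=\min_{k\le k_c^*}q_c(k)$, and let $I_t$ be the set of regions with the second property at time $t$. For $k\le k_c^*$ we have $q_c^*Y_{k_c^*}\preceq q_c(k)Y_k$. So (10) gives, for every $t$,

$$
\mathbb E\Big\|\sum_{c\in I_t}q_c^*\,Y^c_{k_c^*}\,\delta_c\Big\|_*\lesssim\mathcal E .
$$

Average over the period and move the average inside the norm. Each region then has a coefficient of at least $1/4$. Contraction yields

$$
\mathbb E\Big\|\sum_cq_c^*\,Y^c_{k_c^*}\,\delta_c\Big\|_*\lesssim\mathcal E. \tag{11}
$$

**Step 5: the design.** For each $c$, choose $k\le k_c^*$ attaining $q_c^*$. Assign each $x\in U_c$ to a nearest point of $\mathcal C_{c,k}\cup\{c\}$. By Lemma C.5(a) and (8), its distance to this anchor is at most $\min\{12r_{c,k}(x),6u(x)\}$. The weights of these cells therefore sum to at most $12q_c^*$.

Split every cell of weight $a>0$ into $\lceil ak_c^*/(12q_c^*)\rceil$ equal submeasures. With $A_1=A_0+2$, region $c$ now has at most $A_1k_c^*$ cells, each of weight at most $12q_c^*/k_c^*$. The total number of cells is $\lesssim n$. By (3),

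$$
\sum_{j\text{ in region }c}\sigma_ja_j\ \preceq\ 12A_1q_c^*\,Y_{A_1k_c^*}\ \preceq\ 12A_1q_c^*\,Y_{k_c^*}. \tag{12}
$$

We have $Q\le36\int u^2d\mu$. If $x$ belongs to cell $j$ of region $c$, then $\|c_j-c\|\le12u(x)$. Replacing each $\delta_{c_j}$ by the corresponding $\delta_c$ in $V$ thus costs at most

$$
\sum_c\ \sum_{j\text{ in region }c}a_j\|c_j-c\|\le72\int u^2d\mu .
$$

Combining this with (7), (11) and (12) gives $Q+V\lesssim\mathcal E$, as required.

**Step 6: general measures.** For $\tau>0$, let $T$ map $\operatorname{supp}\mu$ measurably to a finite subset of itself, with $\|Tx-x\|\le\tau$. Let $\mu'$ be the image of $\mu$. Its support is $\kappa$-doubling and has diameter at most one. Products of two functions in $\Phi$ are 2-Lipschitz, so $\mathcal E_n(\mu')\le\mathcal E_n(\mu)+2\tau$.

A design $(\mu_j',c_j)$ for $\mu'$ gives a design for $\mu$ with the same anchors, through

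$$
\mu_j(dx)=\frac{\mu_j'(\{Tx\})}{\mu'(\{Tx\})}\,\mu(dx).
$$

This design has $Q\le2Q'+2\tau^2$. It also has $\sum_j|a_j-a_j'|\le\tau$, and hence $V\le V'+\tau$. Apply the finite case to $\mu'$ and let $\tau\to0$. ∎

## C Toolbox

The first lemma uses the smoothing method of Bobkov and Ledoux [12]. It needs only second moments, which is why it applies to adaptively chosen points.

**Lemma C.1.** *Let $\xi$ be a random signed measure on $[0,1]^d$ with total variation at most $T$, and let $m\ge1$. Suppose $\mathbb E|\int\psi\,d\xi|^2\le T^2/m$ for every fixed continuous complex function with $|\psi|\le1$. Then $\mathbb E\|\xi\|_*\le C_dT\rho_d(m)$.*

*Proof.* Extend $\varphi\in\Phi$ from the cube by reflection, to a function of period two in each coordinate. Parseval's identity gives

$$
\sum_{k\in\mathbb Z^d}(1+\pi^2|k|^2)\,|\hat\varphi(k)|^2\le2 .
$$

Convolution with a Gaussian of covariance $t^2I$ changes $\varphi$ by at most $t\sqrt d$. It multiplies $\hat\varphi(k)$ by $e^{-\pi^2t^2|k|^2/2}$. Apply Cauchy–Schwarz, and then the hypothesis with $\psi(z)=e^{i\pi k\cdot z}$, to obtain

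$$
\mathbb E\|\xi\|_*\le Tt\sqrt d+T\Bigg(\frac2m\sum_{k\in\mathbb Z^d}\frac{e^{-\pi^2t^2|k|^2}}{1+\pi^2|k|^2}\Bigg)^{1/2}.
$$

For $t\le1$, the sum is $O(1)$ if $d=1$, $O(\log(e/t))$ if $d=2$, and $O_d(t^{2-d})$ if $d\ge3$. Take $t=m^{-1/d}$. ∎

**Lemma C.2.** *Let $z_1,\dots,z_M$ be the centers of the $M=k^2$ equal squares of $[0,1]^2$. For large $M$,*

$$
H_M:=\mathbb E\Big\|\sum_i\sigma_i\delta_{z_i}\Big\|_*\ge c\sqrt{M\log M}.
$$

*Proof.* By Ajtai, Komlós and Tusnády [13], the cheapest matching between two independent uniform samples of size $M$ in the square has expected total length at least $c\sqrt{M\log M}$, for large $M$. A 1-Lipschitz function on the square belongs to $\Phi$ after we subtract its value at the center. Kantorovich duality and the triangle inequality, after inserting random signs, therefore give

$$
\mathbb E\Big\|\sum_{i\le M}\sigma_i\delta_{X_i}\Big\|_*\ge c'\sqrt{M\log M}
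$$

for independent uniform $X_i$.

Move each $X_i$ to the center of its square, at a total cost of at most $\sqrt M$. Let layer $l$ consist of the $l$-th point from each square that contains at least $l$ points. Its size $M_l$ satisfies $\mathbb EM_l\le M\binom Ml M^{-l}\le M/l!$.

Given the points, the expected norm of the signed sum over layer $l$ is at most $H_M$, by contraction. By Lemma C.1, it is also at most $C\sqrt{M_l\log(eM)}$. For every $l_0$ we thus have

$$
c'\sqrt{M\log M}\le\sqrt M+l_0H_M+C\sqrt{M\log(eM)}\sum_{l>l_0}(l!)^{-1/2}.
$$

Take $l_0$ to be a large absolute constant. ∎

The next lemma is a vector form of Bakhvalov's argument [5].

**Lemma C.3.** *For every bump family $(b_i)$, there is a set $S$ of at most $n$ indices such that*

$$
\mathbb E\Big\|\sum_{i\notin S}\sigma_ib_i\,\mu\Big\|_*\le\mathcal E_n(\mu).
$$

*Proof.* Run any $n$-call strategy on $g=\sum_i\sigma_ib_i$, and reveal $\sigma_i$ whenever a call lands in $\operatorname{supp}b_i$. Condition on the strategy's randomness and on the revealed signs. This fixes the revealed set $S$ and the output $\widehat R$, while the other signs remain independent and uniform.

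Reversing all unrevealed signs preserves their law. By the triangle inequality, the gaps before and after reversal sum to at least $2\|\sum_{i\notin S}\sigma_ib_i\,\mu\|_*$. The expected gap is thus at least the minimum of the stated expectation over all sets of size at most $n$. ∎

**Lemma C.4 (Whitney-type partition).** *Let $P$ be a finite $\kappa$-doubling set, and let $r$ be positive and 1-Lipschitz. Then $P$ can be partitioned into pieces, each contained in a ball $B(w,r(w)/16)$ with center $w\in P$. The pieces can be colored with $\chi=\kappa^6$ colors so that the balls $B(w,r(w)/4)$ of each color are pairwise disjoint.*

*Proof.* Repeatedly choose an uncovered point $w$, and form a piece from the uncovered points of $B(w,r(w)/16)$. Distinct centers satisfy $\|w-w'\|>\min\{r(w),r(w')\}/16$.

If $B(w',r(w')/4)$ meets $B(w,r(w)/4)$, then $r(w')/r(w)\in[3/5,5/3]$. For fixed $w$, all such centers $w'$, including $w$ itself, lie in $B(w,2r(w)/3)$ and are more than $3r(w)/80$ apart. Six applications of doubling cover the points of $P$ in this ball by $\kappa^6$ balls of diameter $r(w)/48$. Each contains at most one such center. Greedy coloring completes the proof. ∎

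The last lemma produces anchors and bumps at matching scales. Its radii and its greedy choice of anchors are adapted from [11].

**Lemma C.5.** *Put $A_0=867\chi$. Let $\nu$ be a nonzero finite measure whose support $P$ is finite and $\kappa$-doubling. Let $u:\mathbb R^D\to(0,1]$, called the cap, be 1-Lipschitz. Let $p\in\{1,2\}$ and let $k\ge1$ be an integer. Then there exist*

- *a 1-Lipschitz scale function $r:\mathbb R^D\to[0,1]$, either positive everywhere or identically zero,*
- *a set $\mathcal C$ of at most $A_0k$ anchors, and*
- *a bump family $b_1,\dots,b_k$,*

*with the following properties.*

*(a) Every $x\in P$ satisfies $\operatorname{dist}(x,\mathcal C)\le4r(x)$ or $u(x)=2r(x)$.*

*(b) For every $i$, $\int b_i^p\,d\nu\ge(A_0k)^{-1}\int r^p\,d\nu$.*

*(c) For every $i$, $b_i\le u$ and $\operatorname{supp}b_i\subset\bigcup_{w\in P}B(w,u(w)/16)$.*

*Proof.* Put $J=3\chi k$. If $|P|\le J$, take $\mathcal C=P$, $r\equiv0$ and $b_i\equiv0$. Assume now that $|P|>J$.

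**The scale function.** For $\lambda>0$, define

$$
t_\lambda(x)=\min\{t\ge0:\ t^p\,\nu(B(x,t))\ge\lambda\},\qquad r_\lambda=\min\{t_\lambda,u/2\}.
$$

Both functions are positive and 1-Lipschitz. For $\lambda\le\lambda'$ we have $t_\lambda\le t_{\lambda'}\le(\lambda'/\lambda)^{1/p}t_\lambda$. Hence $\lambda^{-1}\int r_\lambda^p\,d\nu$ is continuous in $\lambda$.

For small $\lambda$, this quantity equals $|P|$, because then $r_\lambda(x)^p\,\nu(\{x\})=\lambda$ for each $x\in P$. It tends to zero as $\lambda\to\infty$. So we can fix $\lambda$ such that $r=r_\lambda$ satisfies

$$
\int r^p\,d\nu=J\lambda. \tag{13}
$$

**The anchors.** Process the points $x\in P$ with $r(x)<u(x)/2$ in nondecreasing order of $r$. Add $x$ to $\mathcal C$ unless an earlier anchor lies within distance $4r(x)$. This gives (a), and the balls $B(c,r(c))$ for $c\in\mathcal C$ are disjoint.

We claim that $r(x)\ge r(c)/2$ for $x\in P\cap B(c,r(c))$. Suppose not. Since $u(x)\ge u(c)-r(c)>r(c)>2r(x)$, the point $x$ was processed, and before $c$. An anchor chosen before $c$ then lies within $4r(x)<2r(c)$ of $x$. It lies within $3r(c)$ of $c$, which contradicts the selection of $c$.

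Each anchor satisfies $r(c)=t_\lambda(c)$. By the claim, its ball contributes at least $2^{-p}\lambda$ to the integral in (13). Thus $|\mathcal C|\le4J\le A_0k$.

**The bumps.** Apply Lemma C.4 to $P$ and $r$. Let $W$ be a piece with center $w$. For every $t<r(w)$ we have $t^p\,\nu(B(w,t))<\lambda$. Hence $r(w)^p\,\nu(W)\le\lambda$, and

$$
\omega_W:=\int_Wr^p\,d\nu\le(17/16)^p\lambda\le2\lambda .
$$

By (13), the numbers $\omega_W$ of some color sum to at least $3k\lambda$. Form groups from the pieces of that color, closing a group as soon as its sum reaches $\lambda$. Each group uses less than $3\lambda$, so we obtain $k$ groups.

Let $b_i$ be the sum of the functions $(r(w)/8-\|\cdot-w\|)_+$ over the centers $w$ in group $i$. All these functions have disjoint supports, so the $b_i$ form a bump family. Property (c) follows from $r(w)\le u(w)/2$ and the Lipschitz property of $u$.

On a piece of group $i$ with center $w$, we have $b_i(x)\ge r(w)/16\ge r(x)/17$. Therefore

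$$
\int b_i^p\,d\nu\ge\frac\lambda{17^2}=\frac1{A_0k}\int r^p\,d\nu ,
$$

which is (b). ∎
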